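\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cost}{\mathfrak{c}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\dsub}{d_{\subseteq}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\outerlim}{lim\,\overline{sup}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}
\title{A Short Proof of the Strong Laws of Large Numbers for Generalized Fréchet Mean Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
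\maketitle

\begin{abstract}
A generalized Fréchet mean of a random variable $Y$ minimizes an expected cost $\E[\cost(Y,q)]$ over the points $q$ of a metric space. Schötz showed that the empirical sets of such means converge almost surely, in outer limit and in one-sided Hausdorff distance. His results cover lower semi-continuous costs, convex transforms $H$ of the distance, and all positive powers of the distance. We give a short, self-contained proof of all these strong laws. It uses Wald's neighborhood argument and one monotone difference quotient, and needs neither epi-convergence nor a uniform law of large numbers. It also makes several hypotheses unnecessary, among them completeness of the space and the growth conditions on $H$.
\end{abstract}

\section{Fréchet Mean Sets}

The expectation of a square integrable random vector $Y$ is the point $q$ at which $\E[\|Y-q\|^2]$ is smallest. Subtracting $\|Y\|^2$ under the expectation does not move this point, and it leaves an expression that is finite as soon as $Y$ is integrable. Since only distances enter, the same recipe defines a mean in any metric space $(\Q,d)$ \cite{frechet}. There may now be no minimizer, or many, so one studies the set of all of them.

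More generally, take a measurable space $\Y$, a \emph{cost function} $\cost\colon\Y\times\Q\to\R$, and independent, identically distributed random variables $Y,Y_1,Y_2,\dots$ in $\Y$. Put
\[
 F(q)=\E[\cost(Y,q)],\qquad F_n(q)=\frac1n\sum_{i=1}^n\cost(Y_i,q).
\]
For a function $f$ on $\Q$, write $\epsilon\text{-}\argmin f=\{q\in\Q : f(q)\le\inf f+\epsilon\}$. Throughout, we fix a point $o\in\Q$ and numbers $\epsilon_n\ge0$ tending to $0$. The \emph{$\cost$-Fréchet mean set} and its empirical version are
\[
 M=\argmin F,\qquad M_n=\epsilon_n\text{-}\argmin F_n .
\]
Two families of costs with $\Y=\Q$ are of special interest. The cost $H(d(y,q))-H(d(y,o))$, with $H$ the integral of a non-negative, non-decreasing function, gives the \emph{$H$-Fréchet means}. The cost $d(y,q)^\alpha-d(y,o)^\alpha$, with $\alpha>0$, gives the \emph{$\alpha$-Fréchet means}.

\begin{definition}
Let $B,B',B_1,B_2,\dots$ be subsets of $\Q$.
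\begin{enumerate}[label=(\roman*)]
\item The \emph{outer limit} of the $B_n$ is $\outerlim_{n\to\infty}B_n=\bigcap_{n}\overline{\bigcup_{k\ge n}B_k}$.
\item The \emph{one-sided Hausdorff distance} from $B$ to $B'$ is $\dsub(B,B')=\sup_{q\in B}d(q,B')$, where $d(q,B')=\inf_{p\in B'}d(q,p)$. By convention, $d(q,\emptyset)=\infty$ and $\dsub(\emptyset,B')=0$.
\end{enumerate}
\end{definition}

A strong law asserts that, almost surely, $\outerlim_{n}M_n\subseteq M$ or $\dsub(M_n,M)\to0$. Results of this kind go back to \cite{ziezold,sverdrup,bp}, and to \cite{huckemann} for more general costs. Schötz \cite{schoetz} states both laws for $\cost$-Fréchet means (Theorems 3.2 and 3.5), for $H$-Fréchet means (Corollaries 4.3 and 4.4), and for $\alpha$-Fréchet means (Corollaries 5.1 and 5.2). In the last case he asks only for a moment of order $\alpha-1$, and for no moment if $\alpha\le1$. We prove all six statements, under weaker assumptions.

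The proof in \cite{schoetz} quotes the theorem of Korf and Wets \cite{korf} that $F_n$ epi-converges to $F$ almost surely; see \cite{artstein,hess} for earlier versions and \cite[Proposition 7.1]{royset} for a concise proof. Epi-convergence requires a lower bound along every convergent sequence and a recovery sequence at every point, all outside a single null set. A further theorem then passes from functions to minimizers. Other routes exist for continuous costs. Park and Jung \cite{park} enclose $F_n$ between averages of local infima and local suprema. Aveni, Bladt and Mukherjee \cite{aveni} treat convex transforms on Heine--Borel spaces by uniform convergence on compact sets and well-separated minima. Evans and Jaffe \cite{evans} and Jaffe \cite{jaffe} show that power means depend continuously on the underlying measure. Each of these works also obtains results that we do not consider, such as random domains, families of losses, or compactness in infinite dimensions.

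Our proof skips the convergence of the functions $F_n$. A non-minimizer is worse than some single point $p$. The scalar strong law shows that, on a whole ball around the non-minimizer, $F_n$ eventually exceeds $F_n(p)+\epsilon_n$, and countably many such balls suffice. For $H$- and $\alpha$-Fréchet means, one difference quotient then verifies the remaining integrability and coercivity hypotheses. It replaces the doubling inequalities of \cite[Lemma C.2]{schoetz}. It also applies directly to medians, for which \cite[Lemma C.3 and Corollary 5.2]{schoetz} construct a concave function and a new metric adapted to the law of $Y$.

The ingredients are classical. Excluding a neighborhood by means of a local infimum is Wald's idea \cite{wald}. Huber \cite{huber} used it for lower semi-continuous costs, and he controlled distant points by dividing the cost by a weight. Countable families of local infima underlie \cite{korf,royset,park}, and accumulation points of approximate optimizers in general parameter spaces are studied in \cite{hj}. Extending a bound outward by convexity is familiar from convex M-estimation \cite{hjort}. The first inequality in \eqref{eq:compare} below and the passage to the metric $d^\alpha$ are taken from \cite{schoetz}. Our contribution is to show how little is needed when these ideas are combined.

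Section \ref{sec:det} contains one deterministic lemma. Sections \ref{sec:c}, \ref{sec:H} and \ref{sec:alpha} treat $\cost$-, $H$- and $\alpha$-Fréchet mean sets. Appendix \ref{sec:example} gives an example, and Appendix \ref{sec:meas} comments on measurability. The proofs use three textbook facts: monotone convergence; the strong law for real random variables with mean in $(-\infty,\infty]$; and Lindelöf's theorem that, in a separable metric space, every family of open sets has a countable subfamily with the same union.

\section{Convergence of Minimizer Sets of Deterministic Functions}\label{sec:det}

\begin{definition}
A sequence of functions $f_n\colon\Q\to\R$ is \emph{coercive} if $f_{n_k}(q_k)\to\infty$ whenever $n_k\to\infty$ and $d(q_k,o)\to\infty$. The choice of $o$ is immaterial here.
\end{definition}

\begin{lemma}\label{lem:det}
Let $(f_n)$ be coercive, with $\sup_nf_n(p)<\infty$ for some $p\in\Q$. Put $B_n=\epsilon_n\text{-}\argmin f_n$ and $L=\outerlim_{n}B_n$. Suppose that, for some $N$, all closed and bounded sets contained in $\bigcup_{n\ge N}B_n$ are compact. Then $\dsub(B_n,L)\to0$.
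\end{lemma}

\begin{proof}
Otherwise there are $\eta>0$, indices $N\le n_1<n_2<\cdots$, and points $q_k\in B_{n_k}$ with $d(q_k,L)\ge\eta$. The values $f_{n_k}(q_k)\le f_{n_k}(p)+\epsilon_{n_k}$ are bounded above, so $(q_k)$ is bounded by coercivity. No subsequence of $(q_k)$ converges, since its limit would lie in $L$. Hence the set $\{q_k:k\in\N\}$ is closed, and therefore compact. But then some subsequence does converge, a contradiction.
\end{proof}

\section{Strong Laws for $\cost$-Fréchet Mean Sets}\label{sec:c}

We write $\ball_\delta(q)$ for the open ball of radius $\delta$ around $q$. As in \cite{schoetz}, the functions that we integrate are taken to be measurable. These are $\cost(\cdot,q)$ and the infima of the cost over open balls; see Appendix \ref{sec:meas}.

\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{Separable}: $\Q$ has a countable dense subset.
\item \textsc{LowerSemiContinuity}: Almost surely, $\cost(Y,\cdot)$ is lower semi-continuous.
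\item \textsc{LocalInf}: For each $q\in\Q$ there is $\delta>0$ such that $\inf_{x\in\ball_\delta(q)}\cost(Y,x)$ has an integrable negative part.
\end{itemize}
\end{assumptions}

Under \textsc{LocalInf}, the function $F$ is well defined, with values in $(-\infty,\infty]$.

\begin{theorem}\label{thm:outer}
Under \textsc{Separable}, \textsc{LowerSemiContinuity} and \textsc{LocalInf},
\[
 \outerlim_{n\to\infty}M_n\subseteq M\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Fix $q\notin M$ and choose $p$ with $F(p)<F(q)$; in particular, $F(p)$ is finite. Put $g_k(y)=\inf_{x\in\ball_{1/k}(q)}\cost(y,x)$. By \textsc{LowerSemiContinuity}, $g_k(Y)\uparrow\cost(Y,q)$ almost surely. By \textsc{LocalInf} and monotone convergence, there is $k$ with $\E[g_k(Y)]>F(p)$. Set $U_q=\ball_{1/k}(q)$. The scalar strong law gives, almost surely,
\[
 \inf_{x\in U_q}F_n(x)-F_n(p)-\epsilon_n
 \ \ge\ \frac1n\sum_{i=1}^n g_k(Y_i)-F_n(p)-\epsilon_n
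 \ \longrightarrow\ \E[g_k(Y)]-F(p)>0 .
\]
Thus, almost surely, the open set $U_q$ is disjoint from $M_n$ for all large $n$, and hence from $\outerlim_nM_n$. By Lindelöf's theorem, countably many of the deterministic sets $U_q$ cover $\Q\setminus M$. Discarding their null sets proves the claim.
\end{proof}

\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{SampleHeineBorel}: With probability one, there is $N$ for which all closed and bounded sets contained in $\bigcup_{n\ge N}M_n$ are compact.
\item \textsc{Coercive}: With probability one, the sequence $(F_n)$ is coercive.
\end{itemize}
\end{assumptions}

The first condition is the one used in \cite{schoetz}. It holds whenever closed balls in $\Q$ are compact.

\begin{theorem}\label{thm:haus}
Under the assumptions of Theorem \ref{thm:outer} together with \textsc{SampleHeineBorel} and \textsc{Coercive},
\[
 \dsub(M_n,M)\xrightarrow{n\to\infty}0\qquad\text{almost surely.}
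\]
\end{theorem}

\begin{proof}
If $F\equiv\infty$, then $M=\Q$ and there is nothing to prove. Otherwise fix $p$ with $F(p)<\infty$. Almost surely, $F_n(p)$ converges to $F(p)$, so Lemma \ref{lem:det} gives $\dsub(M_n,L)\to0$ for $L=\outerlim_nM_n$. By Theorem \ref{thm:outer}, $L\subseteq M$ almost surely.
\end{proof}

\begin{remark}
These two theorems contain \cite[Theorems 3.2 and 3.5]{schoetz}. Both results there assume that $\Q$ is Polish and the cost lower semi-continuous. The second also assumes \textsc{SampleHeineBorel}. Our other two assumptions follow from conditions imposed there.
\begin{itemize}
\item On \textsc{LocalInf}: Both results assume \textsc{IntegrableInf}, that is, $\E[\inf_{q\in\Q}\cost(Y,q)]>-\infty$. This clearly implies \textsc{LocalInf}.
\item On \textsc{Coercive}: The second result assumes \textsc{LowerBound}. In its corrected form, this condition provides a base point $o$, functions $\psi^\pm\colon[0,\infty)\to[0,\infty)$, and random variables $\mathfrak a_n^\pm\ge0$ converging almost surely to constants $\mathfrak a^\pm\in(0,\infty)$. They satisfy $\psi^+(r)/w(r)\to\infty$ as $r\to\infty$, where $w=\max(1,\psi^-)$, and $F_n(q)\ge\mathfrak a_n^+\psi^+(r)-\mathfrak a_n^-\psi^-(r)$ for $r=d(q,o)$. Hence
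\[
 F_n(q)\ \ge\ w(r)\Bigl(\mathfrak a_n^+\frac{\psi^+(r)}{w(r)}-\mathfrak a_n^-\Bigr).
\]
Almost surely, the bracket tends to infinity as $n,r\to\infty$. Since $w\ge1$, \textsc{Coercive} follows.
\end{itemize}
We have not used completeness, the conditions \textsc{Integrable} and \textsc{UpperBound} of \cite{schoetz}, or the part of \textsc{LowerBound} that concerns $F$.
\end{remark}

\section{Strong Laws for $H$-Fréchet Mean Sets}\label{sec:H}

Now let $Y$ be a Borel random variable in $\Q$. Given a non-decreasing $h\colon[0,\infty)\to[0,\infty)$, put $H(x)=\int_0^xh(u)\,\mathrm du$. The sets $M$ and $M_n$ are formed with the cost
\[
 \cost(y,q)=H(d(y,q))-H(d(y,o)).
\]

\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{$h$-Moment}: The random variable $h(d(Y,o))$ is integrable.
\end{itemize}
\end{assumptions}

\begin{corollary}\label{cor:H}
Suppose that \textsc{Separable} and \textsc{$h$-Moment} hold.
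\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\outerlim_{n}M_n\subseteq M$.
\item If \textsc{SampleHeineBorel} holds as well, then $\dsub(M_n,M)\to0$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
For $t\ge0$ and $r>0$ define
\[
 s(t,r)=\frac{H(|r-t|)-H(t)}{r}.
\]
As $H$ is convex and non-decreasing, $r\mapsto H(|r-t|)$ is convex. Its difference quotient at $0$ is $s(t,r)$, which is therefore non-decreasing in $r$. The inequality $H(u)-H(t)\ge h(t)(u-t)$, applied to $u=|r-t|\ge t-r$, gives $s(t,r)\ge-h(t)$. Moreover, $H(x)/x\to\sup h\in[0,\infty]$ as $x\to\infty$. Altogether,
\begin{equation}\label{eq:slope}
 -h(t)\ \le\ s(t,r)\ \uparrow\ \sup h\qquad\text{as }r\uparrow\infty .
\end{equation}
For $t=d(y,o)$ and $r=d(q,o)>0$, the triangle inequality yields
\begin{equation}\label{eq:compare}
 \cost(y,q)\ \ge\ H(|r-t|)-H(t)\ =\ r\,s(t,r).
\end{equation}

(i) The cost is continuous in $q$. By \eqref{eq:slope} and \eqref{eq:compare}, $\cost(y,q)\ge-d(q,o)\,h(d(y,o))$, and this is also true for $q=o$. So \textsc{$h$-Moment} implies \textsc{LocalInf}, and Theorem \ref{thm:outer} applies.

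(ii) If $h\equiv0$, then $M=\Q$. Otherwise, \eqref{eq:slope}, \textsc{$h$-Moment} and monotone convergence provide $R>0$ with $\E[s(d(Y,o),R)]>0$. By \eqref{eq:slope} and \eqref{eq:compare},
\[
 F_n(q)\ \ge\ d(q,o)\cdot\frac1n\sum_{i=1}^ns(d(Y_i,o),R)\qquad\text{whenever }d(q,o)\ge R .
\]
The average does not depend on $q$ and almost surely has a positive limit. This gives \textsc{Coercive}, and Theorem \ref{thm:haus} applies.
\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item On the growth of $h$: Corollary \ref{cor:H} contains \cite[Corollaries 4.3 and 4.4]{schoetz}. These assume in addition that $\Q$ is complete, that $h(2x)\le b\,h(x)$ for a constant $b$, and, for (ii), that $h$ is unbounded. On Heine--Borel spaces and for strictly increasing $H$, both conditions on $h$ are already absent from \cite[Theorem 3.3]{aveni}. That theorem requires $H(d(Y,o)+R)-H(d(Y,o))$ to be integrable for all $R>0$, which implies \textsc{$h$-Moment}.
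\item On \textsc{LocalInf}: It matters that the infimum is local. For the present cost, the global infimum is attained at $q=y$ and equals $-H(d(y,o))$. Thus \textsc{IntegrableInf} is equivalent to $\E[H(d(Y,o))]<\infty$. Contrary to a step in the proof of \cite[Corollary 4.3]{schoetz}, this does not follow from \textsc{$h$-Moment}: take $H(x)=x^2$ and a real $Y$ with finite mean and infinite variance. The statements of the corollaries in \cite{schoetz} are correct, as the proof above shows.
\end{itemize}
\end{remark}

\section{Strong Laws for $\alpha$-Fréchet Mean Sets}\label{sec:alpha}

Finally, keep $Y$ in $\Q$, fix $\alpha>0$, and form $M$ and $M_n$ with the cost $d(y,q)^\alpha-d(y,o)^\alpha$. The next result contains \cite[Corollaries 5.1 and 5.2]{schoetz}.

\begin{corollary}\label{cor:alpha}
Suppose that \textsc{Separable} holds. If $\alpha>1$, suppose also that $d(Y,o)^{\alpha-1}$ is integrable.
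\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\outerlim_{n}M_n\subseteq M$.
\item If \textsc{SampleHeineBorel} holds as well, then $\dsub(M_n,M)\to0$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha>1$, use Corollary \ref{cor:H} with $h(x)=\alpha x^{\alpha-1}$. For $\alpha\le1$, use it with $h\equiv1$ and the metric $d^\alpha$. This metric has the same open sets and the same bounded sets as $d$, and its one-sided Hausdorff distance is $(\dsub)^\alpha$.
\end{proof}

\appendix

\section{Example: An Objective That Is Finite at Only One Point}\label{sec:example}

The proofs never use that $F$ is finite near $M$, so they also apply when uniform convergence of $F_n$ to $F$ is impossible. Take $\Q=\R$, $o=0$ and $h(x)=e^{x^2}$. Let $Y$ have a density proportional to $e^{-y^2}/(1+y^2)$. Then \textsc{$h$-Moment} holds. If $y$ and $q$ have opposite signs, then
\[
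 \cost(y,q)=\int_{|y|}^{|y|+|q|}e^{x^2}\,\mathrm dx\ \ge\ \frac{|q|}{2}\,e^{y^2+|q||y|}.
\]
Hence $F(q)=\infty$ for every $q\ne0$, while $F(0)=0$. So $M=\{0\}$, and Corollary \ref{cor:H} shows that $\sup_{q\in M_n}|q|\to0$ almost surely.

\section{Measurability}\label{sec:meas}

``Almost surely'' means outside a null set, so the sets $M_n$ need not be measurable in any sense. Apart from $\cost(\cdot,q)$, only the functions $g(y)=\inf_{x\in U}\cost(y,x)$, for open balls $U$, have to be measurable in Section \ref{sec:c}. This is automatic in two standard situations.
\begin{enumerate}[label=(\roman*)]
\item If $\Q$ is separable and $\cost(y,\cdot)$ is continuous, the infimum can be taken over a countable dense subset of $U$. Thus Sections \ref{sec:H} and \ref{sec:alpha} need no convention about measurability.
\item Suppose that $\Q$ is Polish and $\cost$ is jointly measurable, as for the random lower semi-continuous functions of \cite{korf}. The projection onto $\Y$ of a product measurable subset of $\Y\times\Q$ is measurable in the completion of any probability measure on $\Y$ \cite[Theorem III.23]{castaing}. The set $\{g<a\}$ is the projection of $\{\cost<a\}\cap(\Y\times U)$. Hence $g$ is measurable once the law of $Y$ is completed.
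\end{enumerate}

\end{document}
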